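\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par\medskip}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\ec}{ec}
\DeclareMathOperator{\VC}{VC}

\title{Width and VC-dimension of Two-Layer Neural Networks\\ with Boolean Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network with one hidden layer of sign neurons can compute any Boolean function of $n$ variables. Counting shows that about $2^n/n^2$ hidden neurons are needed, while the classical construction uses order $2^n/n$. In this paper, we close this gap. Every Boolean function is computed with $O(2^n/n^2)$ hidden neurons, and for almost every function the minimum is $(1+o(1))2^n/n^2$. The same bounds hold for exact hyperplane covers of subsets of the cube, which closes a gap left by Aaronson, Groenland, Grzesik, Johnston and Kielak. We then show that networks with $k\ge2$ hidden neurons have Vapnik--Chervonenkis (VC) dimension $\Theta(\min\{2^n,nk\log k\})$ on Boolean inputs, which settles the depth-two case left open by Maass. When $k\to\infty$ and $\log k=o(n^{1/3})$, the VC-dimension is $(1+o(1))nk\log_2k$.
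\end{abstract}

\section{Introduction}

The size of a neural network limits both what it can represent and how much data it can memorize. The standard way to quantify this is to bound the growth function of the network by the product of the growth functions of its neurons. The argument goes back to Cover \cite{cover} and to Baum and Haussler \cite{bh}. We use it in the same form as Qi and Wilder \cite{qw}, who build it from compositions, Cartesian products and Sauer's lemma in their study of adversarial learning. On the cube $\{0,1\}^n$ it allows each hidden neuron about $n^2$ bits of information. It does not tell us whether a single output neuron can make use of that much.

Deeper networks are better understood. Nechiporuk \cite{nech} and Lupanov \cite{lup73} showed that the hardest Boolean functions need $\Theta(\sqrt{2^n/n})$ sign neurons when the depth is unrestricted. With one hidden layer, counting gives a lower bound of order $2^n/n^2$. The best upper bound we know of is $O(2^n/n)$, obtained by partitioning the cube into Hamming spheres. Aaronson et al.\ \cite{aggjk} met the same gap in geometry. They proved that the number of hyperplanes needed to cover a worst-case subset of the cube, and no other vertex, has order between $2^n/n^2$ and $2^n/n$.

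There is a similar gap for the VC-dimension. Maass \cite{maass} proved that sign networks with $W$ weights can have VC-dimension $\Omega(W\log W)$ on Boolean inputs, using two hidden layers. Sakurai \cite{sakurai} obtained this order with one hidden layer and real inputs, and Csik\'os et al.\ \cite{cmk} obtained it for intersections of halfspaces, also with real inputs. Whether one hidden layer can have superlinear VC-dimension on Boolean inputs was left open \cite{maass,maass2}. Baldi and Vershynin \cite{bv} showed that $k$ hidden neurons compute $2^{\Theta(kn^2)}$ Boolean functions for a wide range of $k$, but through Sauer's lemma this gives only the linear bound $\Omega(kn)$.

In this paper, we show that the counting bound has the right order in all three problems. We also show that its leading constant is right for almost all functions, and for the VC-dimension in a range that includes every growing polynomial width. To our knowledge, the last statement is new for real inputs too. Our first construction shares two ingredients with the counting argument. Sauer's lemma finds $\Omega(n)$ points that one hyperplane can isolate, and a Cartesian product of two such sets lets one neuron handle $\Omega(n^2)$ points.

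We first fix notation and recall the tools. Next we determine the width needed to compute Boolean functions (Theorems \ref{thm:all} and \ref{thm:most}). Last, we turn to narrower networks and determine their VC-dimension (Theorems \ref{thm:order} and \ref{thm:sharp}).

\subsection{Two-layer networks and exact covers}

Write $Q_n=\{0,1\}^n$ and $[n]=\{1,\dots,n\}$, and let $e_j$ be the $j$th unit vector. Logarithms are in base $2$. A \emph{neuron} is a function $x\mapsto\one[\ell(x)>0]$, where $\ell$ is affine with real coefficients. The hypothesis class $\cH_{n,k}$ consists of the functions
$$x\mapsto\one\Big[c_0+\sum_{i=1}^k c_ih_i(x)>0\Big],$$
where $h_1,\dots,h_k$ are neurons on $\R^n$ and the $c_i$ are real. We write $\VC(n,k)$ for the size of the largest subset of $Q_n$ shattered by $\cH_{n,k}$.

For $f:Q_n\to\{0,1\}$, let $\wid(f)$ be the least $k$ such that some member of $\cH_{n,k}$ agrees with $f$ on $Q_n$. Let $\ec(f)$ be the least number of affine hyperplanes whose union meets $Q_n$ exactly in $f^{-1}(1)$.

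\subsection{Sections of the cube}

A \emph{section} of $Q_m$ is a nonempty intersection of $Q_m$ with an affine subspace. Equivalently, it is a nonempty subset of $Q_m$ whose affine hull contains no further point of $Q_m$. Single points are sections, and a Cartesian product of sections is a section.

Every section $B$ is the zero set in $Q_m$ of a single affine function $\ell_B$. Indeed, a generic affine function that vanishes on $B$ is nonzero at each of the finitely many vertices outside its affine hull.

\subsection{Growth function of halfspace classifiers}

The growth function $\tau_{\cH}(N)$ is the largest number of labelings that $\cH$ induces on $N$ points. Sauer's lemma \cite{sauer} says that a subset of $Q_m$ with more than $\sum_{i<d}\binom mi$ elements takes all $2^d$ patterns on some $d$ coordinates. We use it together with the standard estimates
$$\sum_{i\le d}\binom mi\le\Big(\frac{em}{d}\Big)^d\quad(1\le d\le m),\qquad \sum_{i\le\delta m}\binom mi\le2^{H(\delta)m}\quad(\delta\le1/2),$$
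where $H$ is the binary entropy. Halfspaces in $\R^d$ have VC-dimension $d+1$, so they induce at most $(eN/(d+1))^{d+1}$ labelings on $N\ge d+1$ points.

\section{Width of Neural Networks with Sign Activation Function}

\subsection{Count the Networks}

We begin with the known counting bounds, in the form that our constructions will match.

\begin{lemma}\label{lem:count}
(a) For every fixed $\eps>0$, all but a fraction $o(1)$ of the functions $f:Q_n\to\{0,1\}$ have both $\wid(f)$ and $\ec(f)$ at least $(1-\eps)2^n/n^2$.

(b) For $k\ge2$, the VC-dimension of $\cH_{n,k}$ on $\R^n$ is at most $k(n+1)\big(\log k+O(\log\log 4k)\big)$.
\end{lemma}

\begin{proof}
The hidden layer is a Cartesian product of $k$ classes of halfspaces in $\R^n$. Once its outputs on $N$ points are fixed, the output neuron is a halfspace on at most $N$ points of $\R^k$. Hence, for $N>\max\{n,k\}$,
\begin{equation}\label{eq:growth}
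\tau_{\cH_{n,k}}(N)\le\Big(\frac{eN}{n+1}\Big)^{k(n+1)}\Big(\frac{eN}{k+1}\Big)^{k+1}.
\end{equation}

(a) Let $k=\lfloor(1-\eps)2^n/n^2\rfloor$ and $N=2^n$. The logarithm of the right side of \eqref{eq:growth} is at most $(k(n+2)+1)(n+2)=(1-\eps+o(1))2^n$. For covers, a section cut by a hyperplane is determined by an affine basis of at most $n$ vertices. So at most $(2^{n^2}+1)^k$ functions have $\ec(f)\le k$. Both counts are $o(2^{2^n})$.

(b) Suppose $N=tk(n+1)$ points are shattered, with $t\ge1$. Then \eqref{eq:growth} gives
$$t\le\log(etk)+\frac{2}{n+1}\log\big(et(n+1)\big)\le\log k+2\log(et)+2,$$
and so $t\le\log k+O(\log\log4k)$.
\end{proof}

\subsection{Build the Network}

We split the input as $(x,y)\in Q_a\times Q_{n-a}$, where $a$ is a power of two. The \emph{sphere} with center $c\in Q_a$ is the set of the $a$ neighbors $c\oplus e_j$. The cube $Q_a$ can be partitioned into $2^a/a$ spheres. To see this, list the vectors of $\mathbb F_2^{\log a}$ as $v_1,\dots,v_a$, and take as centers the points $c$ with $\sum_jc_jv_j=0$. For each $x$ there is exactly one $j$ such that $x\oplus e_j$ is a center.

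A \emph{piece} is a subset $S$ of one of these spheres, and $c(S)$ denotes the center of that sphere. Given $f$, the \emph{pattern} of $y$ on $S$ is the set $\{x\in S:f(x,y)=1\}$. Partitioning into spheres and grouping subfunctions by their patterns are classical devices of Lupanov; see \cite{jukna}. The following lemma shows that a whole section of points with the same pattern costs only one neuron.

\begin{lemma}\label{lem:build}
Let $Q_a$ be partitioned into pieces. For each piece $S$, let $\cB_S$ be a partition of $Q_{n-a}$ into sections, such that the pattern on $S$ is constant within each section. Put $T=\sum_S|\cB_S|$. Then
$$\ec(f)\le T\qquad\text{and}\qquad\wid(f)\le T+2^a+2^{n-a}.$$
\end{lemma}

\begin{proof}
Fix $S$ and $B\in\cB_S$, and let $P\subseteq S$ be the common pattern. Reflect coordinates so that $c(S)=0$. Then $P=\{e_j:j\in J\}$ for some $J\subseteq[a]$.

If $P$ is nonempty, it is the section defined by $\sum_jx_j=1$ and $x_j=0$ for $j\notin J$. Therefore $P\times B$ is a section other than $Q_n$, and one hyperplane cuts it out. The sets $P\times B$ partition $f^{-1}(1)$, so $\ec(f)\le T$.

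For the network we also keep the empty patterns. The affine function
$$\phi(x)=\tfrac32-\sum_{j\in J}x_j-2\sum_{j\notin J}x_j$$
is positive exactly at the vertices in $P\cup\{c(S)\}$. For $M$ large enough, the neuron $g_{S,B}(x,y)=\one[M\ell_B(y)+\phi(x)>0]$ therefore satisfies
$$g_{S,B}(x,y)=\big(\one[x\in P]+\one[x=c(S)]\big)\,\one[y\in B]+\one[\ell_B(y)>0]$$
on $Q_n$. For each $S$, every $y$ lies in exactly one member of $\cB_S$. Summing gives
$$\sum_S\sum_{B\in\cB_S}g_{S,B}(x,y)=f(x,y)+\alpha(x)+\beta(y),$$
where $\alpha(x)=|\{S:c(S)=x\}|$ and $\beta(y)=\sum_{S}\sum_{B\in\cB_S}\one[\ell_B(y)>0]$.

The indicator of a vertex of a cube is a neuron. So $\alpha$ is a linear combination of $2^a$ neurons, and $\beta$ is a linear combination of $2^{n-a}$ neurons. Subtracting them expresses $f$ as a linear combination of $T+2^a+2^{n-a}$ neurons.
\end{proof}

Taking every section to be a single point recovers the classical bound $O(2^n/n)$. To gain another factor of $n$ we need sections with $\Omega(n)$ points.

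\subsection{Networks for Every Function}

The points that share a pattern form an arbitrary set, which may have exponentially small density. Sauer's lemma still finds large sections inside it.

\begin{lemma}\label{lem:sauer}
For $1\le d\le m$, every $R\subseteq Q_m$ can be partitioned into at most $|R|/d+\sum_{i<d}\binom mi$ sections.
\end{lemma}

\begin{proof}
If $|R|>\sum_{i<d}\binom mi$, then $R$ takes all patterns on some set $I$ of $d$ coordinates. For each $i\in I$, choose $y^i\in R$ whose restriction to $I$ is $e_i$. An affine combination $\sum_{i\in I}\lambda_iy^i$ has restriction $(\lambda_i)_{i\in I}$. If it belongs to $Q_m$, then the $\lambda_i$ are zeros and ones with sum $1$, so the combination is one of the $y^i$. Thus these $d$ points form a section.

Remove this section and repeat. When at most $\sum_{i<d}\binom mi$ points remain, use single points.
\end{proof}

Combining the three lemmas determines the worst case up to a constant factor.

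\begin{theorem}\label{thm:all}
For all sufficiently large $n$, every $f:Q_n\to\{0,1\}$ has both $\wid(f)$ and $\ec(f)$ at most $55\cdot2^n/n^2$. Consequently
$$\max_f\wid(f)=\Theta(2^n/n^2)\qquad\text{and}\qquad\max_f\ec(f)=\Theta(2^n/n^2).$$
\end{theorem}

\begin{proof}
Let $a$ be the power of two with $n/8<a\le n/4$. Put $m=n-a$ and $d=\lfloor m/6\rfloor$. Use the $2^a/a$ spheres as pieces.

Fix a sphere $S$. There are at most $2^a\le2^{m/3}$ patterns on $S$. For each of them, apply Lemma \ref{lem:sauer} to the set of all $y\in Q_m$ with that pattern. Since $H(1/6)<0.66$, this gives
$$|\cB_S|\le\frac{2^m}{d}+2^{m/3}\,2^{0.66m}=(6+o(1))\frac{2^m}{m}.$$
As $am\ge7n^2/64$, we obtain
$$T\le(6+o(1))\frac{2^n}{am}\le\Big(\frac{384}{7}+o(1)\Big)\frac{2^n}{n^2}.$$
We have $384/7<55$ and $2^a+2^{n-a}\le2\cdot2^{7n/8}$, so Lemma \ref{lem:build} gives the upper bounds. The lower bounds follow from Lemma \ref{lem:count}(a).
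\end{proof}

On a finite domain, a sign neuron is a difference of two ReLU neurons. So every Boolean function is also computed by one hidden layer of $O(2^n/n^2)$ ReLU neurons.

\subsection{Networks for Almost Every Function}

For a random function we can remove the constant $55$. The first step is that nearly $m$ random vertices of $Q_m$ form a section. This is a weak affine form of a theorem of Odlyzko \cite{odlyzko}, and we include a proof along his lines.

\begin{lemma}\label{lem:odl}
Fix $0<\eps<1/4$ and let $d=\lceil(1-\eps)m\rceil$. A uniformly random $d$-element subset of $Q_m$ fails to be a section with probability $2^{-\Omega(m)}$, where the implied constant depends on $\eps$.
\end{lemma}

\begin{proof}
We may sample the $d$ points independently, because they are then distinct with probability $1-o(1)$. Suppose that their affine hull contains another vertex $z$. Then $z$ is an affine combination of $s\ge2$ affinely independent sample points, with nonzero coefficients $\lambda_1,\dots,\lambda_s$. These points remain affinely independent when restricted to some set $I$ of $s-1$ coordinates.

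Fix the $s$ indices, the set $I$ and the restriction $z|_I$. Condition on the entries of the $s$ points in $I$. This determines $\lambda$, and we may assume that it has no zero entry. Each of the remaining $m-s+1\ge\eps m$ coordinates gives an independent uniform vector $\xi\in Q_s$, which must satisfy $\langle\lambda,\xi\rangle\in\{0,1\}$.

We bound the probability of this event in two ways. The $\lambda_i$ are nonzero, their sum is $1$, and $s\ge2$, so some $\lambda_i$ is not in $\{0,1\}$. Thus the event fails for $\xi=e_i$. Also, the Littlewood--Offord inequality of Erd\H os \cite{erdos} says that $\langle\lambda,\xi\rangle$ takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\le1/\sqrt s$. So the event has probability at most $\rho_s=\min\{1-2^{-s},2/\sqrt s\}$. The total failure probability is at most
$$\sum_{s=2}^d\binom ds\binom m{s-1}2^{s-1}\rho_s^{\eps m}.$$
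Choose a constant $s_0$ with $(2/\sqrt{s_0})^{\eps}\le1/16$. Each term with $s\ge s_0$ is at most $8^m16^{-m}$. Each term with $s<s_0$ is at most $(2m^2)^{s_0}(1-2^{-s_0})^{\eps m}$.
\end{proof}

For $R\subseteq Q_m$, let $p(R)$ be the least number of sections, each with at most $m$ points, that partition $R$.

\begin{lemma}\label{lem:random}
Fix $0<\eps<1/4$, and let $m$ be large enough in terms of $\eps$. If $R$ contains each point of $Q_m$ independently with the same probability, then
$$\E\,p(R)\le(1+2\eps)\frac{\E|R|}{m}+m.$$
\end{lemma}

\begin{proof}
Order $R$ at random and cut it into groups of $d=\lceil(1-\eps)m\rceil$ consecutive points, leaving fewer than $d$ points over. Given $|R|$, each group is a uniformly random $d$-element subset of $Q_m$. Keep the groups that are sections, and split everything else into single points. By Lemma \ref{lem:odl}, the expected number of parts is at most $(1+d\,2^{-\Omega(m)})\E|R|/d+d$. Finally, $1/(1-\eps)<1+2\eps$.
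\end{proof}

In Theorem \ref{thm:all}, the sphere takes up a constant fraction of the coordinates. We avoid this loss by using a product of three factors. The first two have about $\sqrt n$ points each and occupy only $o(n)$ coordinates, which leaves room for a third factor with nearly $n$ points.

\begin{theorem}\label{thm:most}
For a uniformly random $f:Q_n\to\{0,1\}$, with probability $1-o(1)$,
$$\wid(f)=(1+o(1))\frac{2^n}{n^2}\qquad\text{and}\qquad\ec(f)=(1+o(1))\frac{2^n}{n^2}.$$
\end{theorem}

\begin{proof}
Fix $0<\eps<1/4$. Let $a$ be the power of two in $[n^{2/3},2n^{2/3})$, and put
$$m_1=\lfloor(1-\eps)\sqrt n\rfloor,\qquad b=\lfloor(1-\eps)m_1\rfloor,\qquad m_2=n-a-m_1=(1-o(1))n.$$
Cut each sphere of $Q_a$ into $\lceil a/b\rceil$ pieces of size at most $b$. This gives $(1+o(1))2^a/b$ pieces. Fix one piece $S$, and write $y=(y_1,y_2)\in Q_{m_1}\times Q_{m_2}$. The patterns of the points $y$ on $S$ are independent and identically distributed.

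First fix $y_2$. For each pattern $P$, partition the set $R$ of all $y_1$ for which $(y_1,y_2)$ has pattern $P$ into $p(R)$ sections of size at most $m_1$. Choose this partition by a fixed rule that depends only on $R$. If $B_1$ is one of its sections, we say that $y_2$ \emph{uses the type} $(P,B_1)$. By Lemma \ref{lem:random}, the expected number of types used by $y_2$ is at most
$$L=(1+2\eps)\frac{2^{m_1}}{m_1}+2^bm_1=(1+2\eps+o(1))\frac{2^{m_1}}{m_1}.$$
The number of possible types is at most $2^{b+m_1^2}$, which is at most $2^{(1-\eps)n}$ for large $n$.

Now fix a type $(P,B_1)$. The points $y_2$ use it independently and with the same probability. So Lemma \ref{lem:random} also applies to the set of $y_2$ that use it, and we partition this set into sections $B_2$.

Let $\cB_S$ consist of all the resulting products $B_1\times B_2$, over all types. These are sections, and the pattern is constant on each. They partition $Q_{m_1}\times Q_{m_2}$, because for every $(y_1,y_2)$ exactly one type used by $y_2$ has $y_1\in B_1$. Summing over the types,
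$$\E|\cB_S|\le(1+2\eps)\frac{2^{m_2}L}{m_2}+m_22^{(1-\eps)n}=\big((1+2\eps)^2+o(1)\big)\frac{2^{m_1+m_2}}{m_1m_2}.$$
Summing over the pieces,
$$\E\,T\le\big((1+2\eps)^2+o(1)\big)\frac{2^n}{bm_1m_2}=\Big(\frac{(1+2\eps)^2}{(1-\eps)^3}+o(1)\Big)\frac{2^n}{n^2}.$$

Let $Z$ be either $n^22^{-n}\wid(f)$ or $n^22^{-n}\ec(f)$. Since $2^a+2^{n-a}=o(2^n/n^2)$ and $\eps$ is arbitrary, Lemma \ref{lem:build} gives $\E Z\le1+o(1)$. Lemma \ref{lem:count}(a) gives $\E\max\{1-Z,0\}=o(1)$. Hence
$$\E|Z-1|=\E Z-1+2\,\E\max\{1-Z,0\}=o(1),$$
and Markov's inequality finishes the proof.
\end{proof}

In particular, one fixed architecture with a single hidden layer and $(1+o(1))2^n/n$ weights computes almost all Boolean functions. A fixed sign architecture of any depth with $W$ weights, biases included, has growth function at most $(eN)^W$ \cite{bh,qw}. Taking $N=2^n$ shows that no deeper fixed architecture can do the same with asymptotically fewer weights.

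\section{Extending to narrower networks}

When $k$ is much smaller than $2^n/n^2$, the network can shatter only part of the cube, and we may choose that part. We use one block of coordinates to select a table stored in the weights, as Maass \cite{maass} did following Nechiporuk and Lupanov. To do without his second hidden layer, we again arrange that the unwanted outputs of the neurons add up to a function that is cheap to subtract.

Take \emph{masks} $\omega_1,\dots,\omega_K\in Q_r$, and \emph{windows} $F_0,\dots,F_{U-1}\subseteq[r]$ of size $b$ each. Put $t=\lceil\log U\rceil$ and $d=n-t-r$, and assume $d\ge1$. Let $\mathrm{bin}(u)\in Q_t$ be the binary expansion of $u$. Define
$$X=\{(\mathrm{bin}(u),e_j,e_i):0\le u<U,\ j\in F_u,\ i\in[d]\}\subseteq Q_t\times Q_r\times Q_d.$$
Then $|X|=Ubd$. We denote the points of $X$ by $(u,j,i)$.

\begin{lemma}\label{lem:stair}
For any injections $\pi_1,\dots,\pi_d:\{0,\dots,U-1\}\to[K]$, the labeling $(u,j,i)\mapsto\omega_{\pi_i(u)}(j)$ of $X$ is realized by $\cH_{n,K+t}$.
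\end{lemma}

\begin{proof}
For $\nu\in[K]$, let $\theta_{\nu,i}=\pi_i^{-1}(\nu)$ if $\nu$ is in the image of $\pi_i$, and let $\theta_{\nu,i}=U$ otherwise. On $X$, the quantities $u$, $\omega_\nu(j)$ and $\theta_{\nu,i}$ are linear functions of the first, second and third blocks of the input. So
$$h_\nu(u,j,i)=\one[u+\omega_\nu(j)-\theta_{\nu,i}>0]$$
is a neuron. Its value is $1$ if $\theta_{\nu,i}<u$, is $\omega_\nu(j)$ if $\theta_{\nu,i}=u$, and is $0$ otherwise. Exactly $u$ indices $\nu$ are in the first case, and only $\nu=\pi_i(u)$ is in the second. Therefore
$$\sum_{\nu=1}^Kh_\nu(u,j,i)=u+\omega_{\pi_i(u)}(j).$$
Another $t$ neurons copy the bits of $u$, which lets the output neuron subtract $u$.
\end{proof}

Together with Theorem \ref{thm:all}, this gives the order of the VC-dimension at every width.

\begin{theorem}\label{thm:order}
For all $n\ge1$ and $k\ge2$, we have $\VC(n,k)=\Theta(\min\{2^n,nk\log k\})$, with absolute implied constants.
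\end{theorem}

\begin{proof}
The upper bound follows from Lemma \ref{lem:count}(b). One neuron shatters $\{0,e_1,\dots,e_n\}$, so for the lower bound we may assume that $k\ge32$ and that $n$ is large.

Suppose first that $k\le2^{n/4}$. Put $t=\lfloor\log k\rfloor-1\ge4$, $K=U=2^t$ and $r=b=t$. Let the masks be all the points of $Q_t$, and let every window be $[t]$. Then $K+t\le k$ and $d\ge n/2$. Distinct choices of permutations $\pi_1,\dots,\pi_d$ give distinct labelings. So Lemma \ref{lem:stair} realizes
$$(U!)^d\ge2^{Ud(t-2)}\ge2^{|X|/2}$$
labelings of $X$. Since $H(1/10)<1/2$, Sauer's lemma gives a shattered set of size at least $|X|/10=\Omega(nk\log k)$.

Now suppose that $k>2^{n/4}$. By Theorem \ref{thm:all}, there is a constant $C$ such that, for every $m\ge1$, all functions on $Q_m$ have width at most $C2^m/m^2$. Let $m\le n$ be largest with $C2^m/m^2\le k$. For large $n$ it exists and satisfies $m\ge n/4$. An $m$-dimensional subcube is shattered, so we are done if $m=n$. Otherwise maximality gives
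$$2^m>\frac{k(m+1)^2}{2C}\ge\frac{kn^2}{32C}.$$
It also gives $k<C2^n/n^2\le2^n$, so $\log k\le n$ and $2^m=\Omega(nk\log k)$.
\end{proof}

To obtain the leading constant we must shatter all of $X$. This requires that any patterns prescribed on the windows can be supplied by distinct masks. We choose windows with small overlaps, in the spirit of the designs of Nisan and Wigderson \cite{nw}, and then choose the masks at random.

We use Janson's inequality \cite{janson} in the following form. Let $R$ be a random set whose elements are included independently, and let $A_1,\dots,A_s$ be fixed nonempty sets. Put $\mu=\sum_u\Pr[A_u\subseteq R]$. Let $D$ be the sum of $\Pr[A_u\cup A_v\subseteq R]$ over the ordered pairs with $A_u\cap A_v\ne\emptyset$, including $u=v$. Then $R$ contains none of the $A_u$ with probability at most $\exp(-\mu^2/(2D))$.

\begin{lemma}\label{lem:hall}
Let $F_0,\dots,F_{U-1}$ be windows of size $b\ge1$, and let
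$$\Delta=\max_u\sum_{v:\,F_u\cap F_v\ne\emptyset}2^{|F_u\cap F_v|}.$$
If $K-U\ge2\Delta\ln(2^{b+1}KU)$, then there are masks $\omega_1,\dots,\omega_K$ with the following property. For all patterns $P_u:F_u\to\{0,1\}$, $0\le u<U$, there is an injection $\pi$ such that $\omega_{\pi(u)}$ agrees with $P_u$ on $F_u$ for every $u$.
\end{lemma}

\begin{proof}
A \emph{demand} of size $s$ is a set of $s$ indices $u$, together with a pattern $P_u$ for each. A mask \emph{serves} the demand if it agrees with at least one of these patterns. We claim that a uniformly random mask fails to serve a given demand with probability at most $\exp(-s/(2\Delta))$.

Put $A_u=\{(j,P_u(j)):j\in F_u\}\subseteq[r]\times\{0,1\}$. First let $R$ contain each element of $[r]\times\{0,1\}$ independently with probability $1/2$. Then $\mu=s2^{-b}$ and $D\le s\Delta2^{-2b}$. So $R$ contains no $A_u$ with probability at most $\exp(-s/(2\Delta))$.

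Now change the distribution for one $j$ at a time, so that $R$ contains exactly one of $(j,0)$ and $(j,1)$, chosen uniformly. Condition on the rest of $R$. No $A_u$ contains both elements. Hence the event that $R$ contains some $A_u$ is impossible, or is certain, or says that a specified one of the two elements is present, or says that at least one is present. In none of these cases does the change decrease its probability. After all the changes, $R$ is the graph of a uniformly random mask. This proves the claim.

Choose the $K$ masks independently and uniformly. There are at most $(U2^b)^s$ demands of size $s$. If fewer than $s$ masks serve one of them, then all masks outside some set of $s-1$ indices fail to serve it, and there are at least $K-U$ such masks. The probability that this happens for some demand is at most
$$\sum_{s=1}^U\Big(U2^bK\exp\Big(-\frac{K-U}{2\Delta}\Big)\Big)^s\le\sum_{s=1}^U2^{-s}<1.$$
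So there are masks for which every demand of size $s$ is served by at least $s$ of them. Hall's theorem gives the injections.
\end{proof}

It remains to choose the parameters.

\begin{theorem}\label{thm:sharp}
If $k\to\infty$ and $\log k=o(n^{1/3})$, then
$$\VC(n,k)=(1+o(1))\,nk\log_2k.$$
The same formula holds for the VC-dimension of $\cH_{n,k}$ on $\R^n$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:count}(b), it suffices to prove the lower bound on $Q_n$. Fix $0<\eps<1/2$ and put
$$K=k-\lceil\log k\rceil,\quad U=\lfloor(1-\eps)K\rfloor,\quad b=\lfloor(1-\eps)\log k\rfloor,\quad q=\lfloor\eps n/b\rfloor,\quad r=bq.$$
The assumption on $k$ gives $b^2/q\to0$.

Split $[r]$ into $b$ blocks of size $q$. Sample $2U$ windows independently, each by picking one uniform element from every block. The overlap $Z$ of two of them is binomial with parameters $b$ and $1/q$. So, for large $k$,
$$\E\big[2^Z\one[Z\ge1]\big]=(1+1/q)^b-(1-1/q)^b\le3b/q.$$
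Hence there is an outcome in which the sum defining $\Delta$, averaged over the $2U$ choices of $u$, is at most $2^b+6Ub/q$. At least $U$ of the windows have a sum at most twice this bound. Keeping $U$ such windows, we get
$$\Delta\le2^{b+1}+12Ub/q=o(k/\log k).$$
We have $K-U\ge\eps K$ and $\ln(2^{b+1}KU)=O(\log k)$, so Lemma \ref{lem:hall} applies for large $k$. Fix the masks that it provides.

Take any labeling of $X$. For each $i\in[d]$ it prescribes a pattern on every window, and Lemma \ref{lem:hall} gives an injection $\pi_i$ that supplies these patterns. Since $K+t\le k$, Lemma \ref{lem:stair} realizes the labeling in $\cH_{n,k}$. Thus $X$ is shattered. As $d\ge(1-\eps)n-\lceil\log k\rceil$,
$$\VC(n,k)\ge Ubd\ge\big((1-\eps)^3-o(1)\big)nk\log k.$$
Since $\eps$ is arbitrary, the theorem follows.
\end{proof}

\section{Conclusion}

We showed that multiplying the growth functions of the neurons gives the right answer even for a single hidden layer and Boolean inputs. The width needed to compute all Boolean functions is $\Theta(2^n/n^2)$, and so is the worst-case size of an exact hyperplane cover. The VC-dimension at width $k$ is $\Theta(\min\{2^n,nk\log k\})$. In particular, the logarithmic factor in the distribution-free sample complexity of these networks remains when the features are binary.

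Two questions about constants are left open. The leading constant for the width is $1$ for almost all functions, but for the hardest function we have only placed it between $1$ and $55$. For the VC-dimension we found the leading constant when $\log k=o(n^{1/3})$. This restriction comes from the overlaps between windows, and we do not know whether the same formula holds for all larger $k$ with $nk\log k\le2^n$.

\end{document}
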